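# Learning Causal Graphs through Their Induced Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Orienting a causal graph with interventions on at most $k$ variables is well understood for complete graphs and for trees. We ask whether the cliques and induced trees of an arbitrary chordal skeleton account for all of its search difficulty, and we show that they do.

Let $\omega$ be the clique number, and let $\delta$ be the number of single-variable interventions required by the hardest induced tree. We give a deterministic polynomial-time algorithm whose cost on every DAG is within a factor $O(\delta+\log\min\{\omega,k+1\})$ of the cost of verifying that DAG. This ratio is optimal, up to an absolute constant, for every $k$ and every hereditary class of chain components. It is always $O(\log n)$, which improves the earlier guarantee of $O(\log n\log k)$.

Induced trees also decide when adaptivity is useful. For single-variable interventions, it saves a factor of at most $O(\tau^2)$, where $\tau$ is the size of the largest matching in an induced tree. The exponent is best possible. The saving is bounded on a hereditary class exactly when the class omits a path and a subdivided star.

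## 1 Introduction

Causal relations among random variables are commonly described by a directed acyclic graph (DAG) [2]. Under the usual assumptions, observations reveal the edges of this graph but only some of their directions. The undirected edges form a chordal graph and must be oriented by experiments, called *interventions*. Experiments are costly, and each can manipulate only a limited number $k$ of variables.

Hauser and Bühlmann [5] found the worst-case number of interventions when their size is unrestricted. Shanmugam, Kocaoglu, Dimakis and Vishwanath [1] studied bounded sizes and identified two contrasting cases. On a complete graph, every deterministic algorithm can be forced to perform a separating system, so adaptivity gains nothing. On a tree, adaptive search needs only $O(\log n)$ single-variable interventions. They combined the two cases into a heuristic for chordal graphs, using the fact that two color classes induce a forest. Their general guarantee is an $\alpha$-approximation, where $\alpha$ is the independence number.

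Later work compares an algorithm with the *verification number*, the fewest interventions that would confirm the true DAG. Squires et al. [8], extending the tree algorithm of Greenewald et al. [7], obtained a logarithmic ratio on a subclass of chordal graphs. Porwal, Srivastava and Sinha [9] determined the single-variable verification number within a factor of two. The best general ratios we know of are due to Choo, Shiragur and Bhattacharyya [10]: $O(\log n)$ for $k=1$ and $O(\log n\log k)$ for $k>1$. Choo and Shiragur [11] extended these to a limited number of adaptive rounds.

These ratios depend on the size of the graph, and they do not say which skeletons are difficult. We return to the two cases of [1] and ask: *are cliques and induced trees the only obstacles?*

**Our Contributions:** Let $\rho$ be the number of vertices minus the number of maximal cliques.

1. Every chordal graph with an edge has an induced tree whose orientation lowers $\rho$, whatever the true DAG is. As a result, the optimal worst-case number of single-variable interventions lies between $\rho$ and $\delta\rho$. The upper bound is exact for complete graphs and for trees.
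2. For every $k$, we give a deterministic algorithm with ratio $O(\delta+\log\min\{\omega,k+1\})$ against the verification number. Here $\delta\le\min\{\log n,\,1+\log\alpha\}$.
3. We prove a matching lower bound for every hereditary class and every $k$.
4. We show that $O(\tau^2\rho)$ non-adaptive single-variable interventions suffice, and that the exponent $2$ cannot be lowered. This identifies the hereditary classes on which adaptivity gains only a constant factor.

## 2 Background and Terminology

### 2.1 Essential graphs

We use the model of [1], with no hidden variables and exact outcomes. The DAGs compatible with observations are obtained by orienting each chain component of the essential graph independently, without cycles or immoralities [3]. We therefore discard the edges that are already directed.

The input is a chordal graph $G$ on $n$ vertices, possibly disconnected, with at least one edge. The unknown DAG $D$ is a *moral orientation* of $G$: it is acyclic and every parent set $\mathrm{pa}(v)$ is a clique. Logarithms are in base 2.

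Let $r(G)$ count the maximal cliques, including isolated vertices, and put
$$\rho(G)=n-r(G).$$
This quantity is additive over components. Write $K_v=\mathrm{pa}(v)\cup\{v\}$, and call $v$ *open* if the clique $K_v$ is not maximal. Each maximal clique equals $K_v$ for exactly one $v$, its last vertex. Hence every moral orientation has exactly $\rho(G)$ open vertices (see also [9]).

We use standard facts about clique trees [12]. The maximal cliques of a connected chordal graph can be arranged in a tree so that the cliques containing any given vertex form a subtree. Root this tree anywhere, and list its nodes $C_1,\dots,C_r$ with each node after its parent. Let $R_1=C_1$, and let $R_j$ be $C_j$ minus its parent clique. The sets $R_j$ are nonempty and partition the vertices, so
$$\rho=\sum_j(|R_j|-1).\tag{1}$$
Rooting at a largest clique shows that every chordal graph with an edge satisfies
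$$\omega\le\rho+1\le2\rho.\tag{2}$$

An ordering is *admissible* if the earlier neighbors of each vertex, except the first, form a nonempty clique. Listing $R_1,\dots,R_r$, each in any order, gives an admissible ordering. In a connected graph, the admissible orderings are exactly the topological orderings of the moral orientations.

### 2.2 Interventions and Active Learning

An intervention on a set $I$ reveals the direction of each edge that it *cuts*, meaning each edge with exactly one end in $I$. An edge is *learned* if all moral orientations consistent with the revealed directions agree on it. The Meek rules find the learned edges in polynomial time.

The *residual graph* consists of all vertices and all unlearned edges. The partially directed graph in which the learned edges are directed has no partially directed cycle and no induced $a\to b-c$ [4, Theorem 18]. This has two consequences.

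* Each component $H$ of the residual graph is an induced subgraph of $G$.
* All vertices of $H$ have the same set of parents outside $H$. We denote this set by $P(H)$.

A moral orientation restricts to a moral orientation of any induced subgraph, and of the residual graph. Anything learned in such a smaller instance is therefore learned in $G$.

A moral orientation of a tree points away from a root. An intervention on $v$ reveals which component of $T-v$ contains the root, or that $v$ is the root. The optimal worst-case number of single-variable interventions on a tree is thus
$$d(T)=1+\min_v\ \max_{C\text{ a component of }T-v}d(C),$$
with $d=0$ for a single vertex. We call a minimizing $v$ a *center*. The number $d(T)+1$ is the tree-depth, or ranking number, of $T$. It is monotone under taking subtrees, and both it and a center can be computed efficiently [13]. Repeated halving gives $d(T)\le\log|T|$.

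### 2.3 Problem Definition

For interventions of size at most $k$ we consider three costs.

1. $A_k(G)$ is the least worst-case cost of a deterministic adaptive algorithm.
2. $N_k(G)$ is the least size of a fixed family that learns every moral orientation. Such a family must cut every edge [6, Theorem 1], so $N_1(G)$ is the vertex cover number.
3. $\nu_k(D)$, the verification number, is the least size of a family that learns the particular DAG $D$.

Porwal et al. [9] proved that $\nu_1(D)\ge\rho/2$. Replacing an intervention by its singletons loses no information, so
$$\nu_k(D)\ge\lceil\rho/(2k)\rceil.\tag{3}$$

Let $\delta(G)$ be the maximum of $d(T)$ over the induced trees $T$ of $G$. Let $\tau(G)$ be the largest size of a matching contained in an induced tree.

A class $\mathcal C$ of chordal graphs is *hereditary* if it is closed under induced subgraphs. We assume that some member has an edge, and we write $\delta(\mathcal C)$, $\tau(\mathcal C)$ and $\omega(\mathcal C)$ for the suprema over $\mathcal C$. The *competitive ratio* $\mathrm{CR}_k(\mathcal C)$ is the infimum of the numbers $c$ for which some deterministic algorithm uses at most $c\,\nu_k(D)$ interventions whenever all components of $G$ belong to $\mathcal C$.

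**Problem 1.** *Do the cliques and trees in a hereditary class determine its competitive ratio? Do they determine whether adaptivity helps?*

Proofs not given in the main text appear in the Appendix.

## 3 Single-Variable Interventions

### 3.1 Slices

We measure progress by the value of $\rho$ on the residual graph. The first lemma shows that this value never increases.

**Lemma 1.** *Let $G'$ be a residual graph of $G$. Consider the pairs $(H,L)$ in which $H$ is a component of $G'$ and $L$ is a maximal clique of $H$. Then $\rho(G)-\rho(G')$ is the number of pairs for which $L\cup P(H)$ is not a maximal clique of $G$.*

Orienting an arbitrary induced tree need not lower $\rho$. The following condition guarantees that it does.

**Definition 1.** An induced subgraph $J$ of $G$ is a *slice* if every maximal clique of $G$ either misses $J$ or meets it in a maximal clique of $J$.

**Lemma 2.** *For every integer $1\le j\le\rho(G)$, a slice $J$ with $\rho(J)=j$ can be found in polynomial time. For $j=1$, it can be taken to be a tree.*

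**Lemma 3.** *If all edges of a slice $J$ have been learned, then the residual graph $G'$ satisfies $\rho(G')\le\rho(G)-\rho(J)$.*

### 3.2 Adaptive algorithms: Reduction to induced trees

**Theorem 1.** *Every chordal graph satisfies*
$$\rho(G)\le A_1(G)\le\delta(G)\,\rho(G).$$
*A polynomial-time algorithm attains the upper bound. It uses at most $2\delta(G)\,\nu_1(D)$ interventions on every $D$.*

A complete graph has $\delta=1$ and a tree has $\rho=1$, so the upper bound is exact for both. An induced tree is bipartite and has at most $2\alpha$ vertices. The algorithm is therefore a $(1+\log\alpha)$-approximation to $A_1(G)$.

Since $d(T)$ is at most the radius of $T$, the ratio is constant whenever induced paths have bounded length. For example, split graphs have $\delta\le2$. Chordal graphs with no induced four-vertex path have $\delta=1$, and so $A_1=\rho$.

### 3.3 Non-adaptive algorithms: When a separating system is enough

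In a properly colored chordal graph, two color classes induce a forest [1, Lemma 4]. With $\rho+1$ colors, we can arrange that each such forest has at most one nontrivial component.

**Lemma 4.** *A connected chordal graph has a proper coloring with $\rho+1$ colors in which any two classes induce a single tree together with isolated vertices. In particular, at most $\binom{\rho+1}{2}$ induced trees cover its edges. They can be found in polynomial time.*

For $w$-trees this coloring is classical; see [16] for edge covers by induced forests. The lemma gives $N_1\le\tau\binom{\rho+1}{2}$. A comparison with adaptive algorithms needs a bound that is linear in $\rho$.

**Theorem 2.** *Every chordal graph satisfies $N_1(G)\le200\,\tau(G)^2\rho(G)$.*

A *subdivided star* is a star with each edge subdivided once.

**Theorem 3.** *Let $\mathcal C$ be hereditary, and let $\Gamma$ be the supremum of $N_1(G)/A_1(G)$ over $\mathcal C$. The following are equivalent: $\Gamma$ is finite; $\tau=\tau(\mathcal C)$ is finite; $\mathcal C$ omits some path and some subdivided star. In that case*
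$$\frac{\tau}{1+\log\tau}\le\Gamma\le200\,\tau^2.$$
*Moreover, there are chordal graphs with arbitrarily large $\tau(G)$ and $N_1(G)/A_1(G)=\Omega(\tau(G)^2)$.*

**Remark:** The upper bound extends to larger interventions. Suppose $k<\rho/2$ and $k\le\rho^{1-\varepsilon}$. Take a minimum vertex cover $X$, so that $|X|\ge\rho$. Use a partition of $X$ into $\lceil|X|/k\rceil$ interventions, together with the separating system of [1, Theorem 1] on $X$. These cut every edge with at most $\lceil|X|/k\rceil(1+\lceil1/\varepsilon\rceil)$ interventions. By Theorem 2 and (3), $N_k(G)=O(\tau^2/\varepsilon)\,\nu_k(D)$ for every $D$.

## 4 Interventions of General Size

### 4.1 Bounds for chordal skeletons

**Theorem 4.** *For every $k$, Algorithm 1 below runs in polynomial time and learns $D$ with at most*
$$\left\lceil\frac{\rho}{k}\right\rceil\Bigl(5\delta+13\log\min\{\omega,k+1\}+6\Bigr)$$
*interventions of size at most $k$.*

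By (3), the first factor is at most $2\nu_k(D)$. The algorithm does not need to know $\delta$.

### 4.2 Two extreme examples

Trees and cliques show that both terms are necessary in every hereditary class.

**Theorem 5.** *For a hereditary class $\mathcal C$ and any $k\ge1$, put $\Lambda=\delta(\mathcal C)+\log\min\{\omega(\mathcal C),k+1\}$. Then*
$$\Lambda/2\le\mathrm{CR}_k(\mathcal C)\le26\Lambda.$$

*Proof.* The upper bound follows from Theorem 4 and (3), since $\delta\ge1$.

For the lower bound, first take $k$ disjoint copies of a tree $T\in\mathcal C$. One intervention on the $k$ roots verifies any orientation. An adversary can maintain a subtree of possible roots in each copy, so that each single-variable intervention lowers the sum of their $d$-values by at most one. Thus $A_1\ge k\,d(T)$, and $A_k\ge d(T)$.

Next take the complete graph on $w=\min\{\omega(\mathcal C),k+1\}$ vertices. One intervention on every second vertex of the true order verifies it. A deterministic algorithm can be forced to perform a separating system [1, Theorem 2], which has at least $\log w$ sets. The larger of the two lower bounds is at least $\Lambda/2$. ∎

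**Remark:** Randomization does not remove the term $\delta$. A tree of tree-depth $t$ has a subtree $T'$ of maximum degree at most three and tree-depth at least $t\log_3\frac{1+\sqrt5}{2}$ [15]. On $k$ copies of $T'$ there are $|T'|^k$ orientations, and an intervention has at most $4^k$ outcomes. For a uniformly random orientation, the entropy bound gives expected cost at least $\frac12\log|T'|\ge\frac12d(T')$.

### 4.3 An algorithm using two-colored trees

Lemmas 2 and 3 reduce the problem to $\lceil\rho/k\rceil$ instances with $\rho\le k$. In each instance we search all the trees of Lemma 4 simultaneously. The next lemma ensures that a partly learned tree is still a single search problem.

**Lemma 5.** *If an induced tree $T$ has an edge in a component $H$ of the residual graph, then $T\cap H$ is connected.*

#### 4.3.1 Description of the algorithm

We use the clique separator theorem of Gilbert, Rose and Edenbrandt [14]. For any nonnegative vertex weights on a connected chordal graph, some clique leaves components of at most half the total weight when removed. To find it, assign each vertex to a clique-tree node containing it and take a weighted centroid.

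Choo et al. [10] apply this theorem with unit weights. We instead let each tree place an exponential weight on its center, in the spirit of the weighted majority method [17]. A preliminary intervention leaves only $O(\omega^2)$ relevant trees in each component to be searched. Edges inside the separators are postponed to the end of the phase.

**Algorithm 1.** While $G$ has an edge, perform the following phase. Steps 2–4 take place in the instance $J$.

1. **Slice.** Find a slice $J$ with $\rho(J)=\min\{k,\rho(G)\}$. Put $w=\omega(J)$.
2. **Split.** Root a clique tree of each component of $J$, and give node $C_j$ the weight $|R_j|-1$.
   * While possible, mark a deepest node whose remaining subtree has weight at least $w$, and set that subtree aside.
   * Intervene on the union $X$ of the marked cliques.
   * For each maximal subtree of unmarked nodes, apply Lemma 4 to the graph induced by its cliques. Call this graph a *region*.
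3. **Search.** Call a residual component *active* if it has an edge and none of its vertices has been intervened on in this phase. Repeat the following round while an active component exists.
   * For each active $H$, consider the trees $T$ of its region that have an edge in $H$. Each adds weight $2^{d(T\cap H)}$ to a center of $T\cap H$.
   * Choose a clique separator of each active $H$ for these weights.
   * Divide the union of the separators into at most two interventions, and perform them.
4. **Separate.** Properly color the non-isolated residual vertices with $w$ colors, written in binary. For each bit, divide the vertices whose bit is 1 into at most three interventions, and perform them.
5. Replace $G$ by its residual graph.

## 5 Conclusions

The two cases analyzed in [1] govern all chordal skeletons. On every hereditary class, the optimal deterministic competitive ratio is, up to a constant, the sum of a tree term and a clique term. For single-variable interventions, a large gain from adaptivity requires a long induced path or a large induced subdivided star.

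Theorem 5 concerns classes, and we do not claim that its ratio is optimal on each individual graph. We have also not determined the clique term for randomized algorithms, or the gain from adaptivity when $k$ is close to $\rho$.

## Appendix

### A.1 Proof of Lemma 1

The two graphs have the same vertices, so $\rho(G)-\rho(G')=r(G')-r(G)$. The number of pairs $(H,L)$ is $r(G')$.

If $v$ is the last vertex of $L$, then $L=K_v\cap H$, and so $L\cup P(H)=K_v$. Distinct pairs have distinct last vertices and hence give distinct cliques.

It remains to show that every maximal clique $K_v$ of $G$ arises from a pair. Let $H$ contain $v$, so that $K_v=(K_v\cap H)\cup P(H)$. Every vertex of $H$ is adjacent to all of $P(H)$. A vertex extending $K_v\cap H$ within $H$ would therefore extend $K_v$. Hence $K_v\cap H$ is maximal in $H$. ∎

The last paragraph also shows that a vertex that is open in $G'$ is open in $G$.

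### A.2 Proof of Lemma 2

Suppose we add to a graph a vertex $v$ whose neighborhood is a nonempty clique $S$. There are two cases.

* **(a)** If $S$ was maximal, it is replaced by $S\cup\{v\}$, and $\rho$ increases by one.
* **(b)** Otherwise $S\cup\{v\}$ is a new maximal clique, all old maximal cliques stay maximal, and $\rho$ is unchanged.

A union of slices of different components is a slice, so we may assume that $G$ is connected. Fix any admissible ordering, and define $\mathrm{pa}(v)$ and $K_v$ with respect to it. By (a) and (b), some prefix induces a graph with $\rho=j$.

Start with $J$ equal to this prefix, and scan the remaining vertices in order. Add $v$ exactly when $\mathrm{pa}(v)\cap J$ is nonempty and is not a maximal clique of the current $J$. Every addition is of type (b). Thus $J$ stays connected, $\rho(J)$ stays equal to $j$, and maximal cliques of $J$ stay maximal.

Let $K_v$ be a maximal clique of $G$. If $v$ is in the prefix, then $K_v$ is a maximal clique of $J$. Otherwise, just after $v$ is scanned, $K_v\cap J$ is empty or maximal in $J$, and this remains true afterwards. So $J$ is a slice.

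If $j=1$, then $J$ is connected, chordal and triangle-free by (2). It is therefore a tree. ∎

### A.3 Proof of Lemma 3

Let $z$ be one of the $\rho(J)$ open vertices of the restriction of $D$ to $J$. Let $H$ be the component of $G'$ containing $z$, and let $L$ be a maximal clique of $H$ containing $z$.

All edges of $J$ are learned and no edge of $H$ is, so $L\cap J=\{z\}$. Since $P(H)\subseteq\mathrm{pa}(z)$,
$$z\in(L\cup P(H))\cap J\subseteq K_z\cap J.$$
The clique on the right is not maximal in $J$. Because $J$ is a slice, $L\cup P(H)$ is not maximal in $G$.

Different vertices $z$ give different pairs $(H,L)$, since $L\cap J=\{z\}$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 1

For the upper bound, find a slice that is a tree $T$, and learn it with $d(T)$ interventions. Then repeat on the residual graph. By Lemma 3, there are at most $\rho(G)$ repetitions. Every tree used is an induced tree of the original graph, so each costs at most $\delta(G)$. The comparison with $\nu_1$ follows from (3).

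For the lower bound, fix the sets $R_j$ in each component. The adversary orders them as $R_1,R_2,\dots$ and leaves the order within each set undecided. When a vertex is first intervened on, the adversary places it before all untouched vertices of its set and after all previously touched ones.

If two vertices of some $R_j$ remain untouched, both of their relative orders are consistent with all answers. The algorithm must therefore intervene on at least $\sum_j(|R_j|-1)=\rho(G)$ vertices. ∎

### A.5 Proof of Lemma 4

Color along an admissible ordering. Give a new color to the first vertex and to each vertex added as in case (a) of A.2. This uses $\rho+1$ colors.

In case (b), some earlier vertex $u\notin\mathrm{pa}(v)$ is adjacent to all of $\mathrm{pa}(v)$. Give $v$ the color of $u$. The coloring stays proper.

We check the claim on pairs of colors by induction. The vertex $v$ has at most one earlier neighbor of each color. If its color is new, every pair involving that color has at most one edge. Otherwise, let $x$ be an earlier neighbor of $v$. The edge $ux$ already has the same pair of colors as $vx$. Hence $x$ belongs to the tree of that pair, and $v$ joins the tree as a leaf. In the other pairs involving its color, $v$ is isolated. ∎

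### A.6 Proof of Theorem 2

We may assume that $G$ is connected. Let $M$ be a maximum matching. Since $N_1\le2|M|$, it suffices to show that $|M|\le100\tau^2\rho$.

*The elimination tree.* Fix an admissible ordering. For each vertex $v$ other than the first, let $p(v)$ be its last parent, and call $v$ a *successor* of $p(v)$. This defines a rooted spanning tree. Let $Q_v$ be the vertex set of its subtree at $v$.

Because parent sets are cliques, $\mathrm{pa}(v)\subseteq K_{p(v)}$. Iterating this inclusion shows that every edge of $G$ joins two comparable vertices of the tree, and that
$$\text{the neighbors of }Q_v\text{ outside }Q_v\text{ are exactly }\mathrm{pa}(v).\tag{4}$$

Let $m(Q)$ count the edges of $M$ with both ends in $Q$. Put $h=10\tau$ and
$$U=\{v:m(Q_v)\ge h^2\}.$$
If $U$ is empty, then $|M|<h^2$ and we are done. Otherwise $U$ is a subtree containing the root, with $b\le|M|/h^2$ leaves.

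The remaining vertices are partitioned into *pieces* $Q_c$, where $c\notin U$ and $p(c)\in U$. Each piece is connected and has $m(Q_c)<h^2$. No edge joins two pieces. Let $o(Q)$ count the open vertices in a piece $Q$.

Let $B$ consist of the vertices of $U$ that are open or do not have exactly one successor in $U$. With $\beta=\rho+2b$, we have
$$|B|+\sum_Qo(Q)\le\beta.\tag{5}$$

*Step 1: Partitioning $U$ into induced trees.* The construction resembles the forcing trees of [18].

For $v\in U\setminus B$, let $s(v)$ be its unique successor in $U$. Since $K_v$ is maximal, some $u(v)\in\mathrm{pa}(v)$ is not adjacent to $s(v)$. By (4), $u(v)$ has no neighbor in $Q_{s(v)}$. In particular,
$$v\text{ is the only neighbor of }u(v)\text{ in }U\cap Q_v.\tag{6}$$

The edges $u(v)v$ form a forest on $U$ with $|B|$ trees, rooted at the vertices of $B$. The branch starting at $v$ lies in $Q_v$. If $u(v)=u(v')$ and $v\ne v'$, then (6) shows that $v$ and $v'$ are incomparable in the elimination tree. So $Q_v$ and $Q_{v'}$ are disjoint and have no edge between them. Together with (6), this proves that each tree $Z$ of the forest is induced in $G$.

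Suppose $|Z|>1$. Attach $s(v)$ to every vertex $v$ that has no child in $Z$. Since $s(v)\in U\cap Q_v$, the same argument shows that the enlarged tree is induced. Every vertex of $Z$ now has a child. Choosing one child edge for each vertex of $Z$ at even depth gives a matching, and so does the same choice at odd depth. Hence $|Z|\le2\tau$, which also holds when $|Z|=1$. Therefore
$$|U|\le2\tau|B|.\tag{7}$$

*Step 2: Extending trees into the pieces.* Let $Q=Q_c$ be a piece and let $u\in\mathrm{pa}(c)$. Define $f(u,Q)$ as the largest size of a matching of $G[Q]$ that is contained in an induced tree $T$ with $u\in T\subseteq Q\cup\{u\}$. Clearly $f(u,Q)\le\tau$.

Call $u$ *exceptional* for $Q$ if its tree from Step 1 contains another vertex of $\mathrm{pa}(c)$. Two such vertices are adjacent, so they form a pair $\{u(v),v\}$. Then $p(c)\in U\cap Q_v$. Also $c\notin Q_{s(v)}$, because $c$ is adjacent to $u(v)$. This forces $v=p(c)$. Hence at most two vertices are exceptional for $Q$.

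Let $\Psi(Q)$ be the sum of $f(u,Q)$ over the exceptional vertices. Let $\Phi(Q)$ be the sum over the other vertices of $\mathrm{pa}(c)$. Thus $\Psi(Q)\le2\tau$.

For a fixed $u$, the optimal trees in different pieces can be joined at $u$ into one induced tree. So $\sum_Qf(u,Q)\le\tau$, and (7) gives
$$\sum_Q\Psi(Q)\le2\tau^2|B|.\tag{8}$$

Now fix a tree $Z$ from Step 1. For each piece $Q_c$ such that $Z\cap\mathrm{pa}(c)$ is a single vertex $u$, attach the optimal tree for $(u,Q_c)$ to $Z$. By (4), the result is again an induced tree. Summing over $Z$ gives
$$\sum_Q\Phi(Q)\le\tau|B|.\tag{9}$$

*Step 3: Bounding one piece.* Fix $Q=Q_c$, and abbreviate $\Phi(Q),\Psi(Q),o(Q)$ to $\Phi,\Psi,o$.

Let $E$ be the set of vertices of $\mathrm{pa}(c)$ that have a non-neighbor in $Q$. For $u\in E$, the connected graph $G[Q]$ has an edge with exactly one end adjacent to $u$. Hence $f(u,Q)\ge1$, and $|E|\le\Phi+2$.

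The graph $G[E\cup Q]$ is connected, and each of its vertices is adjacent to all of $\mathrm{pa}(c)\setminus E$. So a vertex of $Q$ that is open in this graph is open in $G$. It follows that
$$\rho(G[E\cup Q])\le g:=|E|+o.$$

Color this graph by Lemma 4. The clique $E\cup\{c\}$ uses $|E|+1$ colors, and there are at most $o$ other colors. We count the edges of $M$ inside $Q$ according to their pair of colors.

* For $u\in E$, the tree with the colors of $u$ and $c$ meets $E$ exactly in $u$. It contributes at most $f(u,Q)$.
* For distinct $u,u'\in E$, the tree with their colors contains the edge $uu'$ and no other vertex of $E$. Deleting that edge shows that it contributes at most $f(u,Q)+f(u',Q)$.
* There are at most $og$ other pairs, and each contributes at most $\tau$.

Consequently,
$$m(Q)\le|E|(\Phi+\Psi)+og\tau\le g(\Phi+\tau o)+2\tau\Phi+2\Psi.$$
If $g>h+2$, then $\Phi+\tau o\ge g-2>h$, and so $m(Q)<h^2<h(\Phi+\tau o)$. Thus, for every value of $g$,
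$$m(Q)\le(h+2)(\Phi+\tau o)+2\tau\Phi+2\Psi.\tag{10}$$

*Step 4: Summing.* Every edge of $M$ touches $U$ or lies inside a piece. By (5) and (7)–(10),
$$|M|\le2\tau\beta+(h+2)\tau\beta+2\tau^2\beta+4\tau^2\beta\le20\tau^2\beta.$$
Since $\beta\le\rho+2|M|/(100\tau^2)$, we get $|M|\le20\tau^2\rho+\frac25|M|$. Hence $|M|\le100\tau^2\rho$. ∎

### A.7 Proof of Theorem 3

The upper bound on $\Gamma$ follows from Theorems 1 and 2.

A tree with matching number $t$ has a minimum vertex cover of size $t$, so $N_1=t$. Intervening on a centroid for this cover at least halves the number of cover vertices in the remaining subtree. Hence $A_1\le1+\log t$. This proves the lower bound and the first equivalence.

Long paths and large subdivided stars have large matchings. Conversely, a tree with a large matching has many non-leaf vertices. The subtree they form contains a long path or a vertex of large degree. In the latter case, the original tree contains a large subdivided star. This proves the second equivalence.

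*Example with a quadratic gap.* Let $w\ge3$. The *base* has vertices $1,\dots,w^2$, and two of them are adjacent when they differ by less than $w$. For $w\le y\le w^2$, let $I_y=\{y-w+1,\dots,y\}$.

For each such $y$ and each $x\in I_y\setminus\{y\}$, add a *gadget* consisting of two adjacent vertices. Join the first to $I_y\setminus\{x\}$ and the second to $I_y\setminus\{x,y\}$.

This graph is built from a $w$-clique by repeatedly attaching a vertex to a $(w-1)$-clique. So it is chordal, all maximal cliques have size $w$, and $\rho=w-1$. The gadgets form a matching, so $N_1=\Omega(w^3)$.

*Bounding $\tau$.* Let $T$ be an induced tree meeting the base. The base is a union of $w$ cliques, so $T$ has at most $2w$ base vertices. These induce a connected graph, because each gadget attaches to a clique.

If $T$ contains both vertices of the gadget $(x,y)$, then $y\in T$ and $T\cap I_y\subseteq\{x,y\}$. Unless $y$ is the smallest base vertex of $T$, the preceding base vertex of $T$ lies in $I_y$ and must equal $x$. So $T$ contains at most $3w$ whole gadgets.

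The base vertices of $T$, together with one vertex from each whole gadget, cover its edges. Hence $\tau\le5w$. The gadgets with a common $y$ show that $\tau\ge w-1$.

*Bounding $A_1$.* Let $s$ be the source of the restriction of $D$ to the base. Intervene on each of the $w+2$ vertices of the induced path $1,w,2w-1,\dots,w^2$, and let $z$ be its root.

If $s\le z-(w-1)$, then some induced path in the base runs from $s$ to $z$ through $z-(w-1)$. This path is directed away from $s$, contradicting the choice of $z$. By symmetry, $|s-z|<w-1$. Now intervene on every base vertex that differs from $z$ by at most $2w$. These include $s$ and all its base neighbors.

In the elimination tree of $D$, every open vertex $v$ has a successor $c$ with $\mathrm{pa}(c)=K_v$. Indeed, a vertex extending $K_v$ lies in $Q_c$ for some successor $c$, and (4) applies. Starting from the source of $D$, we thus obtain $w-1$ open vertices forming a clique closed under parents. Since $\rho=w-1$, these are all the open vertices.

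At most two of them are gadget vertices. The first base vertex among them, if there is one, is $s$. So all the base vertices among them have been intervened on and are now isolated. By the observation after A.1, the residual graph has $\rho\le2$. Theorem 1 finishes with $O(\log w)$ further interventions.

Hence $A_1=O(w)$, and $N_1/A_1=\Omega(w^2)=\Omega(\tau^2)$. ∎

### A.8 Proof of Lemma 5

The tree $T$ has no vertex in $P(H)$, since such a vertex would form a triangle with an edge of $T$ in $H$. Thus every vertex of $T\cap H$, other than the root of $T$, has its parent in $T$ inside $H$. Following these parents connects all of $T\cap H$ to the root. ∎

### A.9 Proof of Theorem 4

Consider one phase. We have $\rho(J)\le k$, and (2) gives $w\le\min\{\omega,k+1\}$. Every induced tree of $J$ is an induced tree of the input graph.

*Split.* Each marked node uses up weight at least $w$, and the total weight is $\rho(J)$ by (1). Each marked clique has at most $w$ vertices. Hence $|X|\le k$, and one intervention suffices.

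Each maximal unmarked subtree has weight less than $w$. Its region is connected, and its nodes are maximal cliques of the region. Counting the top clique separately gives
$$\rho(\text{region})\le(w-1)+(w-1).$$
By Lemma 4, fewer than $2w^2$ induced trees cover the edges of a region.

The cliques containing a vertex outside $X$ are all unmarked and form a subtree. Adjacent vertices share a clique. So each active component lies in a unique region, whose trees cover its edges.

*Search.* By (2) and Lemma 1, the separators chosen in one round have total size at most
$$\sum_{H\text{ active}}2\rho(H)\le2\rho(J)\le2k.$$
Two interventions therefore suffice. They cut all edges between each separator and the rest of its component.

Let $W(H)$ be the total weight placed in an active component $H$. Let $H'\subseteq H$ be active after the round. Then $H'$ is connected and avoids the separator, so the old weight located in $H'$ is some $W_0\le W(H)/2$.

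Consider a tree $T$ with an edge in $H'$. By Lemma 5, $T\cap H'$ is a subtree of $T\cap H$, so the weight of $T$ does not increase. If its old center is outside $H'$, then $d(T\cap H')\le d(T\cap H)-1$, so its weight at least halves. Therefore
$$W(H')\le W_0+\tfrac12\bigl(W(H)-W_0\bigr)\le\tfrac34W(H).$$

Initially $W(H)<2w^2\,2^\delta$, and every active component has $W(H)\ge2$. Since $(4/3)^{5/2}>2$, there are at most $1+\frac52(\delta+2\log w)$ rounds.

*Separate.* Every remaining component with an edge lies inside $X$ or inside one of the separators. Components of the first kind have at most $k$ vertices in total. Those of the second kind are cliques, so by (2) and Lemma 1 they have at most $2k$ vertices in total.

Three interventions per bit therefore suffice. The colors at the ends of any remaining edge differ in some bit, so that edge is cut. After at most $3\lceil\log w\rceil$ interventions, all of $J$ is learned.

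*Total.* One phase uses at most
$$1+(2+5\delta+10\log w)+(3\log w+3)=5\delta+13\log w+6$$
interventions. By Lemma 3, it lowers $\rho$ by at least $\min\{k,\rho\}$. Hence there are at most $\lceil\rho/k\rceil$ phases, after which no edge remains unlearned. Slices, clique trees, colorings, tree centers and residual graphs are all computed in polynomial time. ∎
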